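# Zero-Knowledge Privacy for Social Networks Without a Degree Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gehrke, Lui and Pass showed that four parameters of a social network can be released with zero-knowledge privacy, provided that the network is promised to have bounded degree. We remove this promise. Our mechanisms are private on all graphs and make sublinearly many queries. Their error is a sampling term plus twice the down sensitivity of the given graph. For the distance to connectivity, the guarantee holds on every graph with sampling term $\alpha n$ and $\tilde O(1/(\epsilon\alpha^2)+1/(\epsilon^2\alpha))$ queries. We prove that $\Omega(1/(\epsilon\alpha^2))$ queries are necessary, so the bound is tight up to logarithms when $\epsilon\ge\alpha$. We also show how to make any constant-query local algorithm for bounded-degree graphs private on all large graphs, with an overhead that is optimal in $\epsilon$.

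## 1 Introduction

A mechanism is *zero-knowledge private* [GLP11] if its output can be simulated from aggregate information about the data, such as a few random samples, with any one person concealed. Theorem 26 of [GLP11] gives such mechanisms for a graph's average degree and for its distances to being connected, Eulerian and cycle-free. The aggregate information there comes from short explorations around random vertices.

That theorem assumes a public bound on the maximum degree. The bound is needed for privacy, and not only for accuracy.

**Example** (The celebrity). Suppose one person is linked to everybody and there are no other links. The network is connected, but once this person is concealed it is $n-1$ edges from being connected. Noise calibrated to bounded-degree graphs does not hide the difference. Discarding the vertices above a degree threshold does not solve the problem either: if everybody's degree equals the threshold, adding one celebrity causes the whole graph to be discarded.

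### 1.1 Towards Privacy on All Graphs

Later work has followed two lines. The first obtains node differential privacy on all graphs by reading the entire input. It includes projections onto bounded-degree graphs [KNRS13, JSW24, ASSSU26]. It also includes mechanisms whose error is the *down sensitivity*, the largest change caused by removing a few people from the given input [FDY22, LRSS25]. Kalemaj et al. [KRST23] release the number of connected components with error $\tilde O(\Delta^*/\epsilon)$, where $\Delta^*$ is the least maximum degree of a spanning forest. These results provide no simulator that works from a small sample.

The second line gives private sublinear algorithms [BGM22, BGMZ23, Tět22]. For components and average degree, these protect a single edge. Their node-private results concern parameters such as matching size, which one vertex can barely change. Fichtenberger et al. [FGMS26] obtain node-private testers at essentially the non-private cost, but in the sparse setting privacy again rests on a degree promise. They ask whether the projections that remove this promise can be made sublinear.

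To our knowledge, no earlier sublinear mechanism for the three distances is node private on all graphs.

### 1.2 Our Results

**Setting #1. The parameters of [GLP11].** Theorem 12 releases all four parameters with $\epsilon$-zero-knowledge privacy on all graphs. For the distance to connectivity, with constant failure probability, the comparison is as follows.

| | Protects | Error | Portion of the graph used |
|---|---|---|---|
| [GLP11] | a vertex, if degrees are $O(1)$ | $\alpha n+O(1/\epsilon)$ | $\tilde O(\epsilon^{-3}\alpha^{-4})$ |
| [Tět22] | an edge | $\alpha n+O(1/\epsilon)$ | $\tilde O(\epsilon^{-2}\alpha^{-2})$ |
| [KRST23] | a vertex, on all graphs | $\tilde O(\Delta^*/\epsilon)$ | all of it |
| Theorem 12 | a vertex, on all graphs | $\alpha n+2\Delta_\lambda$ | $\tilde O(\epsilon^{-1}\alpha^{-2}+\epsilon^{-2}\alpha^{-1})$ |

Here $\Delta_\lambda$ is the down sensitivity for $\lambda=\tilde O(1/\epsilon)$ people. It is at most $\lambda\Delta^*$, since concealing $\lambda$ people removes at most that many edges from an optimal spanning forest. Thus a number of queries independent of $n$ gives the accuracy of [KRST23], up to logarithms and the sampling term. Theorem 14 gives a matching query lower bound for $\epsilon\ge\alpha$.

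**Setting #2. Arbitrary local algorithms.** Theorem 13 takes any local algorithm for graphs of maximum degree $d$ with a finite set of outputs, and makes it private on all sufficiently large graphs. The number of queries grows by a factor $\tilde O(d+1/\epsilon)$. For such algorithms this achieves the purpose of the projection sought in [FGMS26]. The factor $1/\epsilon$ is necessary, so removing the promise has an inherent cost.

Our bounds are on queries, which measure the aggregate information. We do not optimize running time: the mechanism of Theorem 12 searches over subsets of the vertices it has seen. For the other three parameters we do not claim an optimal dependence on $\alpha$ and $\epsilon$.

**Techniques.** We follow [FDY22, LRSS25] in applying the exponential mechanism [MT07] to a sequence of values that interleave on neighboring inputs. Our max–min formula for these values is a variant of the monotonization in [LRSS25]. The underlying non-private estimators adapt those of [CRT05, BKM14, MR09, ERS19].

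The new step is to make the sequence locally computable. We delete only vertices of high degree, using a degree threshold that slides with the deletion budget. A vertex of high degree may affect every sample, but it only shifts the sequence by one place. A vertex of low degree affects few samples, and is hidden by the sampling as in [KLNRS11].

## 2 Zero-Knowledge Privacy on Arbitrary Graphs

### 2.1 Definitions

Graphs are simple and have vertex set $[n]$. Personal data at the vertices play no role and are omitted. For $S\subseteq[n]$, let $G_{-S}$ be $G$ with all edges incident to $S$ removed. Two random variables are *$\epsilon$-close* if the probabilities they give to any event are within a factor $e^\epsilon$. All our mechanisms are non-interactive.

**Definition 1** ([GLP11]). A mechanism $San$ is **$\epsilon$-zero-knowledge private with respect to** a class $agg$ of algorithms if some $T\in agg$ has the following property. For each adversary $A$ there is a simulator $Sim$ such that $A(z,San(G))$ and $Sim(z,T(G_{-u}),u,n)$ are $\epsilon$-close for all graphs $G$, vertices $u$ and strings $z$.

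In this paper $G$ always ranges over *all* graphs in this definition.

**Definition 2.** The class $LE(q)$ (local exploration) consists of the algorithms that make at most $q$ queries. A query asks for a uniformly random vertex, or for the degree or the $i$-th neighbor of a vertex already seen. Guarantees must hold for every ordering of the adjacency lists.

The class $RSE(k,s)$ of [GLP11] allows $k$ random vertices and an exploration of $s$ vertices around each. We regard the degree of a visited vertex as visible, so $LE(q)\subseteq RSE(q,q)$.

Let $m(G)$ and $c(G)$ be the numbers of edges and components. We measure distances by the number of edge modifications, without normalizing. The distances to connectivity and to cycle-freeness are
$$conn(G)=c(G)-1,\qquad cyc(G)=m(G)-n+c(G).$$
Let $eul(G)$ be the distance to being Eulerian, that is, connected with at most two vertices of odd degree. The **down sensitivity** of a parameter $g$ is
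$$\Delta_t g(G)=\max_{|S|\le t}|g(G_{-S})-g(G)|.$$

A graph is **$d$-sparse** if every vertex set $X$ spans at most $d|X|$ edges. Graphs of maximum degree or arboricity at most $d$ are $d$-sparse. Every graph of average degree at most $L$ is $\sqrt{Ln}$-sparse, because $X$ spans at most $\min(|X|^2,Ln)$ edges.

### 2.2 Node Privacy vs. Zero-Knowledge Privacy

Call $San$ *$\epsilon$-node private* if $San(G)$ and $San(G_{-u})$ are always $\epsilon$-close. The following observations are essentially in [GLP11].

**Proposition 3.** *An $\epsilon$-node private mechanism that belongs to $agg$ is $\epsilon$-zero-knowledge private with respect to $agg$. Every $\epsilon$-zero-knowledge private mechanism is $2\epsilon$-node private.*

*Proof.* For the first claim, take $T=San$ and let the simulator run the adversary. For the second, $San(G)$ and $San(G_{-u})$ are $\epsilon$-close to the same simulated output. □

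A standard argument (compare [AD20, FDY22]) shows that down sensitivity is an unavoidable source of error, even for mechanisms that read the whole graph.

**Proposition 4.** *Let $San$ be $\epsilon$-zero-knowledge private, and let $0\le t<\frac1{2\epsilon}\ln\frac{1-\beta}{\beta}$. For every $G$ there is a graph $G_{-S}$ with $|S|\le t$ on which $San$ errs by at least $\Delta_tg(G)/2$ with probability greater than $\beta$.*

*Proof.* Suppose not, and let $S$ attain $\Delta_tg(G)$. The open interval of radius $\Delta_tg(G)/2$ around $g(G)$ has probability at least $1-\beta$ on $G$ and at most $\beta$ on $G_{-S}$. Proposition 3 gives $1-\beta\le e^{2\epsilon t}\beta$, a contradiction. □

## 3 From Stable Estimators to Private Mechanisms

Fix $\epsilon\in(0,1]$, $\alpha,\beta\in(0,1/2]$ and an error scale $E>0$. Put
$$Y=\{0,E,\dots,\lceil1/\alpha\rceil E\},\qquad \eta=\frac{\epsilon}{20},\qquad \lambda=\Big\lceil\frac2\eta\ln\frac{4|Y|}\beta\Big\rceil,$$
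$$J=\lceil\log_2(1/\alpha)\rceil,\qquad h=2^{J+1}+\lambda .$$
A vertex is a *hub* if its degree is at least $h$, and is *heavy* if its degree is at least $h+\lambda$. A *hub set* is a set of at most $\lambda$ hubs.

### 3.1 The Mechanism

An *estimator* has a finite set of *items* $a$, each with a rate $\mu_a>0$ and a bound $B_a$, and an additive constant $f^*$. None of these depends on the graph. For each graph $G$, hub set $Z$ of $G$ and $t\in\{0,\dots,\lambda\}$, item $a$ has a value $\phi_{a,t}(G,Z)\in[0,B_a]$ that is nondecreasing in $t$. With independent $N_a\sim\mathrm{Poisson}(\mu_a)$, let
$$F_t(G,Z)=f^*+\sum_a\frac{N_a}{\mu_a}\,\phi_{a,t}(G,Z).$$
This will be an estimate of $g(G_{-Z})$. Its variance is $\sum_a\phi_{a,t}(G,Z)^2/\mu_a$. The *granularity* of the estimator is $b=\max_aB_a/\mu_a$.

Given $G$ and $u$, write $G'=G_{-u}$. Call $Z$ *compatible* if $Z$ is a hub set of $G$, the set $Z\setminus u$ is a hub set of $G'$, and $u\in Z$ whenever $u$ is heavy in $G$.

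**Definition 5.** An estimator is **$W$-stable** if for all $G$ and $u$ there is a set $I_u$ of items with $\sum_{a\in I_u}B_a\le W$ such that, for all $a\notin I_u$, $t<\lambda$ and compatible $Z$,
$$\phi_{a,t}(G,Z)\le\phi_{a,t+1}(G',Z\setminus u)\quad\text{and}\quad\phi_{a,t}(G',Z\setminus u)\le\phi_{a,t+1}(G,Z).\tag{1}$$

Let $\mathcal S_t(G)$ be the family of sets of at most $t$ vertices, each of degree at least $h+\lambda-t$. The mechanism $M$ works as follows.

1. For $t=0,\dots,\lambda$, compute
$$A_t(G)=\max_{S\in\mathcal S_t(G)}\ \min_{S'\in\mathcal S_{\lambda-t}(G)}F_t(G,S\cup S'),$$
and clip it to $[0,E/\alpha]$.
2. Let $\rho(y)=\sum_{t=0}^\lambda\sigma\big((y-A_t(G))/E\big)$, where $\sigma$ clips its argument to $[-1,1]$.
3. Output $y\in Y$ with probability proportional to $e^{-\eta|\rho(y)|}$.

**Proposition 6.** *Suppose the estimator is $W$-stable and $W,b\le E/(\lambda+1)$. Then $M$ is $\epsilon/2$-node private. Moreover, for any values of the counts, with probability at least $1-\beta/4$ the output lies in $[\min_tA_t-E,\ \max_tA_t+E]$.*

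The idea is that either player in the max–min can spend one unit of budget to delete a heavy vertex. The same unit compensates for the change in everybody else's degree.

*Proof.* Fix $G$ and $u$. Let $S^+=S\cup\{u\}$ if $u$ is heavy in $G$, and $S^+=S$ otherwise. In passing to $G'$, the vertex $u$ becomes isolated and every other degree drops by at most one. Hence, for $r<\lambda$,
$$S\in\mathcal S_r(G)\Rightarrow S\setminus u\in\mathcal S_{r+1}(G'),\qquad S\in\mathcal S_r(G')\Rightarrow u\notin S\text{ and }S^+\in\mathcal S_{r+1}(G).\tag{2}$$

Let $N^\circ$ be the vector of counts with the entries in $I_u$ set to zero. We claim that with these counts, for $t<\lambda$,
$$A_t(G)\le A_{t+1}(G')\quad\text{and}\quad A_t(G')\le A_{t+1}(G).\tag{3}$$
It suffices to check this before clipping.

Let $S$ attain $A_t(G)$, and take any $S'\in\mathcal S_{\lambda-t-1}(G')$. By (2), $S'^+\in\mathcal S_{\lambda-t}(G)$ and $S\cup S'^+$ is compatible. By (1),
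$$A_t(G)\le F_t(G,S\cup S'^+)\le F_{t+1}(G',(S\setminus u)\cup S').$$
Since $S\setminus u\in\mathcal S_{t+1}(G')$, the first inequality follows.

Next let $S$ attain $A_t(G')$, and take any $S'\in\mathcal S_{\lambda-t-1}(G)$. Then $S'\setminus u\in\mathcal S_{\lambda-t}(G')$ and $S^+\cup S'$ is compatible, so
$$A_t(G')\le F_t(G',S\cup(S'\setminus u))\le F_{t+1}(G,S^+\cup S').$$
Since $S^+\in\mathcal S_{t+1}(G)$, this proves (3).

Compare the $t$-th term of $\rho(y)$ on one graph with the $(t+1)$-st term on the other. One term is left over on each side, so (3) shows that the two values of $\rho(y)$ differ by at most 2. With counts $N^\circ$, the output probabilities on $G$ and $G'$ are therefore within a factor $e^{4\eta}$.

Now let $X=\sum_{a\in I_u}N_aB_a/\mu_a$, which is independent of $N^\circ$, and let $\kappa=2\eta(\lambda+1)/E$. On either graph, restoring the true counts changes each $A_t$ by at most $X$. It thus changes each output probability by a factor of at most $e^{\kappa X}$. Since $\kappa b\le1$,
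$$\mathbb E\,e^{\kappa X}=\exp\Big(\sum_{a\in I_u}\mu_a(e^{\kappa B_a/\mu_a}-1)\Big)\le e^{2\kappa W}.$$
Jensen's inequality gives $\mathbb E\,e^{-\kappa X}\ge e^{-\kappa W}$. By independence, the total privacy loss is at most $4\eta+3\kappa W\le10\eta=\epsilon/2$.

For the last claim, note that $\rho$ is $(\lambda+1)/E$-Lipschitz and $\rho(0)\le0\le\rho(E/\alpha)$. Some $y\in Y$ is within $E/2$ of a zero of $\rho$, and so has $|\rho(y)|\le(\lambda+1)/2$. Every $y$ outside the stated interval has $|\rho(y)|=\lambda+1$. These points have total probability at most $|Y|e^{-\eta(\lambda+1)/2}\le\beta/4$. □

### 3.2 Estimating for All Hub Sets Simultaneously

We use Bernstein's inequality for Poisson sums. If $|\psi_a|\le b\mu_a$ and $\sum_a\psi_a^2/\mu_a\le V$, then
$$\Pr\Big[\Big|\sum_a(N_a/\mu_a-1)\psi_a\Big|>\sqrt{2V\ell}+b\ell\Big]\le2e^{-\ell}.\tag{4}$$
A union bound over all hub sets would cost a factor $\log n$. The next lemma avoids it.

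**Lemma 7.** *Fix $G$. Suppose that for each hub set $Z$ the numbers $\psi_a(Z)$ satisfy the hypotheses of (4). Suppose also that $\psi_a(Z)$ depends only on $Z\cap\Gamma_a$, where $\sum_a\mu_a|\Gamma_a|\le R$ and $R\ge1$. For $\gamma\le1/2$, let $\ell=\lambda\ln(1+R^2/\gamma)+\ln(4/\gamma)$. With probability at least $1-\gamma$, all hub sets $Z$ satisfy*
$$\Big|\sum_a(N_a/\mu_a-1)\psi_a(Z)\Big|\le\sqrt{2V\ell}+5b\ell.$$

*Proof.* Let $\nu_x=\sum_{a:x\in\Gamma_a}\mu_a$, so that $\sum_x\nu_x\le R$. Call $x$ *popular* if $\nu_x\ge\gamma/R$. There are at most $R^2/\gamma$ popular vertices. By (4), with probability at least $1-\gamma/2$, every hub set of popular vertices has deviation at most $\sqrt{2V\ell}+b\ell$.

The count $\sum_{a:x\in\Gamma_a}N_a$ exceeds 1 with probability at most $\nu_x^2/2$. Summed over the unpopular $x$, this is at most $\gamma/2$. Suppose no such count exceeds 1. Removing the unpopular vertices from $Z$ then affects items of total count at most $\lambda$ and total rate at most $\lambda$. Each $\psi_a/\mu_a$ changes by at most $2b$, so the deviation changes by at most $4\lambda b\le4b\ell$. □

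## 4 Three Stable Estimators

Let $\Lambda\ge J+1$ be a logarithmic factor to be fixed later, and let $W_0=2(h+\lambda)(J+1)$.

Each estimator below is sampled in at most $J+1$ *batches*. A batch makes a Poisson number of *draws*, with mean at least $\lambda\Lambda/2$. A draw of item $a$ finds a set $\Gamma_a$ and queries the degrees of its members. It learns the functions $\phi_{a,t}(G,Z)$, which depend only on $Z\cap\Gamma_a$. Items that vanish identically on $G$ may be ignored, and have $\Gamma_a=\emptyset$. The *cost* of an estimator is the sum, over its batches, of the mean number of draws times the maximum number of queries per draw.

The draws suffice to run $M$. Indeed, the families $\mathcal S_t(G)$ are closed under taking subsets, so $S$ and $S'$ can be restricted to the union of the sets $\Gamma_a$ that were found.

### 4.1 Components

Let $even(G)$ be the number of components in which all degrees are even.

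**Lemma 8.** *For $\xi\in\{1,\lambda\}$ there is a $W_0$-stable estimator with granularity at most $\alpha n/(\lambda\Lambda)$ and cost $O(\Lambda^2(\xi\lambda/\alpha^2+\lambda^2/\alpha))$. On every graph, its mean is within $\alpha n$ below $c(G_{-Z})$ and its variance is at most $(\alpha n)^2/(\xi\Lambda)$. The same holds with $even$ in place of $c$.*

*Proof.* The items are the pairs $(v,j)$ with $v\in[n]$ and $0\le j\le J$. Let $C$ be the component of $v$ in $G_{-Z}$. For every $t$, the value of $(v,j)$ is $1/|C|$ if $2^j\le|C|<2^{j+1}$, and 0 otherwise. For $even$ we also require that all degrees in $C$ be even. The bound is $2^{-j}$, and the rate is
$$\mu_j=\frac\Lambda n\Big(\frac{\xi4^{-j}}{\alpha^2}+\frac{\lambda2^{-j}}\alpha\Big).$$
The mean omits only components of size at least $2/\alpha$. Each $v$ has at most one nonzero item, which contributes at most $4^{-j}/\mu_j\le\alpha^2n/(\xi\Lambda)$ to the variance. The granularity bound follows from the second term of $\mu_j$.

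*Sampling.* Batch $j$ draws $\mathrm{Poisson}(n\mu_j)$ random vertices $v$. A hub outside $Z$ keeps at least $2^{J+1}$ neighbors in $G_{-Z}$, so its component is too large to count. If $v$ is a hub, its value therefore depends only on whether $v\in Z$, and we take $\Gamma=\{v\}$.

Otherwise, let $K$ be the component of $v$ in the subgraph induced by the non-hubs, and let $\Gamma$ be the set of hubs adjacent to $K$. If $\Gamma\subseteq Z$ then $C=K$. If not, $C$ is too large. We explore $K$ by breadth-first search, and stop if we find $2^{j+1}$ vertices of $K$ or $\lambda+1$ vertices of $\Gamma$, since the item then vanishes identically. The search sees $O(2^j+\lambda)$ vertices and makes $O(2^j(2^j+\lambda))$ queries. Multiplying by $n\mu_j$ and summing over $j$ gives the cost.

*Stability.* If $u\in Z$, then $G_{-Z}=G'_{-(Z\setminus u)}$ and no value changes. For heavy $u$ we can thus take $I_u=\emptyset$.

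Suppose $u$ is not heavy, $u\notin Z$, and the value of $(v,j)$ changes for some $v\ne u$. Then the component of $v$ in $G_{-Z}$ contains $u$. The component $C'$ of $v$ in $G'_{-Z}$ is a subset of it, and contains a $G$-neighbor of $u$. One of the two values is nonzero, so $|C'|<2^{j+1}$. By the description above, $C'$ is a component of the subgraph induced by the non-hubs of $G'$.

That subgraph does not depend on $Z$, and $u$ has fewer than $h+\lambda$ neighbors. So at level $j$ all changes are confined to a fixed set of at most $(h+\lambda)2^{j+1}$ items, including $(u,j)$. Their bounds sum to at most $2(h+\lambda)$. □

### 4.2 Vertices of Odd Degree

Let $odd(G)$ be the number of vertices of odd degree, and let $L\ge1$.

**Lemma 9.** *There is a $W_0$-stable estimator with granularity at most $\alpha n/(\lambda\Lambda)$, variance at most $(\alpha n)^2/(\lambda\Lambda)$ and cost $O(\lambda\Lambda(L/\alpha+\lambda)/\alpha^2)$. If $G$ has average degree at most $L$, its mean is within $\alpha n$ of $odd(G_{-Z})/2$.*

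*Proof.* The items are the vertices, with bound $1/2$ and rate $\lambda\Lambda/(\alpha^2n)$. The value of $v$ is $1/2$ if its degree in $G_{-Z}$ is odd and at most $L/\alpha$, and is 0 otherwise. The granularity and variance bounds are immediate. If the average degree is at most $L$, at most $\alpha n$ vertices have degree above $L/\alpha$.

The item vanishes identically if $\deg_G(v)>L/\alpha+\lambda$. Otherwise a draw reads all neighbors of $v$ and their degrees. For stability, let $I_u$ be empty if $u$ is heavy, and consist of $u$ and its neighbors otherwise. □

The next lemma is a form of the characterization used in [MR09]. We include a proof for completeness.

**Lemma 10.** *$odd(G)/2+even(G)-1\le eul(G)\le odd(G)/2+even(G)$.*

*Proof.* The lower bound is clear for connected $G$. Otherwise, consider any modification that makes $G$ Eulerian. Let a component $C$ of $G$ have $o_C$ odd vertices before it and $r_C$ after it. The number of endpoints of modified pairs in $C$ is at least $o_C-r_C$. If $o_C=0$, this number is positive and has the parity of $r_C$, so it is at least $2-r_C$. Now sum over $C$ and use $\sum_Cr_C\le2$.

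For the upper bound, give each component an entry and an exit. These are two distinct odd vertices if it has any, and a single vertex otherwise. Chain the components with $c-1$ edges from exits to entries. At most $odd-2(c-even)+2$ odd vertices remain. Add edges between non-adjacent odd vertices for as long as possible. The remaining odd vertices form a clique. If there are at least four, delete a perfect matching of this clique, which keeps it connected. Each modification after the chaining removes two odd vertices, so the total is at most $odd/2+even$. □

### 4.3 Edges

**Lemma 11.** *Let $1\le L\le d$. There is a $W_0$-stable estimator with granularity at most $\alpha Ln/(\lambda\Lambda)$ and cost $O(\Lambda^3\lambda(d+\lambda/\alpha)/(\alpha^2L))$. If $G$ is $d$-sparse with average degree at most $L$, its mean is within $8\alpha Ln$ of $m(G_{-Z})$ and its variance is at most $8(\alpha Ln)^2/(\lambda\Lambda)$.*

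We charge each edge to its endpoint of lower degree. The charge varies smoothly with the degrees, so that the index $t$ can absorb a change of one in each of them.

*Proof.* Let $\theta=\lceil d+\lambda/\alpha\rceil$, and let $\langle x\rangle$ denote $x$ clipped to $[0,1]$. For $0\le j\le J$ define
$$r_j(x)=\Big\langle2-\frac{x}{2^j\theta}\Big\rangle,\qquad\tau(x,y)=\Big\langle\frac12+\frac{y-x}\theta\Big\rangle,\qquad\omega_j(x,y)=\big(r_j(x)-r_{j-1}(x)\big)\tau(x,y),$$
where $r_{-1}=0$. We use four properties of these functions.

- $\tau(x,y)+\tau(y,x)=1$, and $\tau(x,y)>0$ only if $y>x-\theta/2$.
- $\omega_j(x,y)>0$ only if $x<2^{j+1}\theta$. For $j\ge1$ it also requires $x>2^{j-1}\theta$, and hence $y>2^{j-2}\theta$.
- For given $x$ and $y$, at most two of the $\omega_j(x,y)$ are nonzero.
- Decreasing each of $x,y$ by 0 or 1 changes $\omega_j$ by at most $3/\theta$.

The items are the triples $(v,w,j)$, with bound 1 and rate $\mu_j=\lambda\Lambda^22^{-j}/(\alpha^2Ln)$. If $vw$ is an edge of $G_{-Z}$, the value is
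$$\max\{0,\ \omega_j(\deg_G v,\deg_G w)-3(\lambda-t)/\theta\}.$$
Otherwise it is 0.

*Mean and variance.* At most $Ln/x$ vertices have degree above $x$, and they span at most $\theta Ln/x$ edges. At $t=\lambda$, the values belonging to one edge of $G_{-Z}$ sum to at most 1. The sum equals 1 unless both degrees exceed $2^{J-1}\theta$, which happens for at most $2\alpha Ln$ edges. Lowering $t$ loses at most $4\cdot3\lambda/\theta\le12\alpha$ per edge, and at most $6\alpha Ln$ in total. This bounds the mean. Level $j$ has at most $8\cdot2^{-j}Ln$ nonzero items, so the variance is at most $8(J+1)(\alpha Ln)^2/(\lambda\Lambda^2)$. The granularity is $1/\mu_J\le\alpha Ln/(\lambda\Lambda)$.

*Sampling.* Batch $j$ draws a Poisson number of uniform pairs $(v,i)\in[n]\times[2^{j+1}\theta]$, with mean $\mu_jn2^{j+1}\theta=2\lambda\Lambda^2\theta/(\alpha^2L)$. If $i\le\deg v\le2^{j+1}\theta$, the draw yields $(v,w,j)$, where $w$ is the $i$-th neighbor of $v$, and $\Gamma=\{v,w\}$. Every item that can be nonzero is drawn at the correct rate, with $O(1)$ queries per draw.

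*Stability.* The fourth property gives (1) for items not involving $u$. Items involving $u$ vanish on $G'$, and also on $G$ if $u\in Z$. So let $I_u$ be empty if $u$ is heavy, and otherwise consist of the at most $W_0$ items belonging to edges at $u$. □

## 5 Private Release of Graph Parameters on All Graphs

We can now prove the main theorem.

**Theorem 12.** *Let $\epsilon\in(0,1]$, $\alpha,\beta\in(0,1/2]$ and $1\le L\le d$. Take $g$, $\mathcal H$, $E$ and $Q$ from any row below.*

| | $g$ | $\mathcal H$ | $E$ | $Q$ |
|---|---|---|---|---|
| 1 | $conn$ | all graphs | $\alpha n$ | $\frac1{\epsilon\alpha^2}+\frac1{\epsilon^2\alpha}$ |
| 2 | $eul$ | average degree $\le L$ | $\alpha n$ | $\frac L{\epsilon\alpha^3}+\frac1{\epsilon^2\alpha^2}$ |
| 3 | $cyc$ or $m$ | $d$-sparse, average degree $\le L$ | $\alpha Ln$ | $\frac d{L\epsilon\alpha^2}+\frac1{\epsilon^2\alpha^3}$ |

*There are $q=Q\log^{O(1)}(Q/\beta)$ and $\lambda=O(\epsilon^{-1}\log\frac1{\alpha\beta})$ such that, for every $n\ge q$, some mechanism $San\in LE(q)$ has the following properties.*

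- *Privacy: $San$ is $\epsilon$-zero-knowledge private with respect to $LE(q)$, on all graphs.*
- *Utility: for every $G\in\mathcal H$, with probability at least $1-\beta$,*
$$|San(G)-g(G)|\le E+2\Delta_\lambda g(G).$$

*In row 1, privacy also holds with respect to $RSE(k,s)$, where $k=(\frac1{\alpha^2}+\frac1{\epsilon\alpha})\log^{O(1)}(Q/\beta)$ and $s=O(1/\alpha+\lambda)$.*

The hypothesis $n\ge q$ says only that the query budget does not exceed the number of vertices. Taking $L=d=d_{\max}$ covers the graphs of [GLP11], on which $\Delta_\lambda g\le\lambda d_{\max}$, with a number of queries independent of $n$. Taking $d=\sqrt{Ln}$ in row 3 covers every graph of average degree at most $L$. When $\beta\le\min(\alpha,1/3)$, the radius $\lambda$ is within a constant factor of the radius in Proposition 4.

*Proof.* We prove the error bound $O(E)+2\Delta_\lambda g(G)$ with an absolute constant. Dividing $\alpha$ by that constant then gives the theorem.

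**Choice of estimator:** For $conn$, use Lemma 8 with $\xi=1$ and $f^*=-1$. For $eul$, add the estimators for $even$ and $odd/2$. For $cyc$, add the estimators for $m$ and $c$, with $f^*=-n$. In these two sums take $\xi=\lambda$, and keep the two sets of items disjoint. For $m$, use Lemma 11 alone.

Each estimator is $2W_0$-stable, has granularity $b\le E/(\lambda\Lambda)$, and uses at most $2\Lambda$ batches.

**Parameters:** Let $\Lambda=C\ln(Q/\beta)$ for a large absolute constant $C$. Then $\lambda=O(\Lambda/\epsilon)$, and the cost is $R=O(\Lambda^5Q)$, with constants independent of $C$. A draw queries every member of $\Gamma_a$, so $\sum_a\mu_a|\Gamma_a|\le R$. With $\gamma=\beta/8$, the quantity $\ell$ in Lemma 7 is $\lambda\cdot O(\ln(Q/\beta)+\ln\Lambda)$. This is at most $\lambda\Lambda$ when $C$ is large.

In every row, $2W_0(\lambda+1)/\alpha=O(\Lambda^3Q)$. Choose $q=O(\Lambda^5Q)$ to be at least this number and at least $2R$. For $n\ge q$ we have $2W_0\le E/(\lambda+1)$, so Proposition 6 applies.

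**Privacy:** The mechanism $San$ first chooses the batch sizes. If any exceeds twice its mean, $San$ aborts and outputs 0. Otherwise it runs $M$. Thus $San\in LE(q)$. In row 1 it makes $O(\Lambda(1/\alpha^2+\lambda/\alpha))$ draws, each seeing $O(1/\alpha+\lambda)$ vertices, so it also lies in $RSE(k,s)$.

By the Chernoff bound, the probability of aborting is at most $2\Lambda e^{-\lambda\Lambda/6}\le e^{-3\lambda}/8$. The definition of $\lambda$ gives $\epsilon,\beta,1/|Y|\ge e^{-\lambda}$. Under $M$, every $y\in Y$ has probability at least $e^{-\eta(\lambda+1)}/|Y|\ge e^{-2\lambda}$. Aborting therefore multiplies each output probability by a factor in $[1-\epsilon/8,1+\epsilon/8]$. Since $M$ is $\epsilon/2$-node private, $San$ is $\epsilon$-node private. Proposition 3 gives zero-knowledge privacy. None of this used the class $\mathcal H$.

**Utility:** Fix $G\in\mathcal H$ and write $\Delta=\Delta_\lambda g(G)$. We show that, with probability at least $1-\beta/4$,
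$$|F_t(G,Z)-g(G)|\le O(E)+2\Delta\quad\text{for all $t$ and all hub sets $Z$.}\tag{5}$$
Since $g(G)\in[0,E/\alpha]$, every clipped $A_t$ then obeys the same bound. Proposition 6 finishes the proof, because the abort probability is at most $\beta/4$.

*Rows 2 and 3.* By Lemmas 8–11, the mean of $F_t(G,Z)$ is within $9E$ of $g(G_{-Z})$, and its variance is at most $9E^2/(\lambda\Lambda)$. Apply Lemma 7 at $t=0$ and at $t=\lambda$. Since $\ell\le\lambda\Lambda$, both $F_0(G,Z)$ and $F_\lambda(G,Z)$ are within $O(E)$ of $g(G_{-Z})$ for all $Z$. Monotonicity in $t$ gives (5).

*Row 1.* Here the variance is larger by a factor $\lambda$, so we treat the empty set separately. The values do not depend on $t$, and we drop that index. By (4) with $\ln(16/\beta)\le\Lambda$ in place of $\ell$, we have $|F(G,\emptyset)-g(G)|=O(E)$ with probability at least $1-\beta/8$.

Let $\psi_a(Z)=\phi_a(G,Z)-\phi_a(G,\emptyset)$. A component that is counted at $Z=\emptyset$ contains no hub, so it is counted for every $Z$. Hence $0\le\psi_a(Z)\le B_a$. Moreover,
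$$\sum_a\psi_a(Z)\le c(G_{-Z})-c(G)+E\le\Delta+E,$$
and so $\sum_a\psi_a(Z)^2/\mu_a\le b(\Delta+E)$. Since $b\ell\le E$, Lemma 7 shows that with probability at least $1-\beta/8$, for all $Z$,
$$|F(G,Z)-F(G,\emptyset)|\le\Delta+E+\sqrt{2E(\Delta+E)}+5E\le2\Delta+8E.$$
This proves (5). □

## 6 Removing the Degree Promise from Any Local Algorithm

When accuracy is needed only on bounded-degree graphs, a black-box construction is available.

**Theorem 13.** *Let $T\in LE(q)$ have outputs in a finite set $Y$ and explore to distance at most $r$ from its random vertices. Let $\epsilon\in(0,1]$, $\beta\in(0,1/2]$ and $d\in\mathbb N$. Put $\lambda=\lceil\frac4\epsilon\ln\frac{|Y|}\beta\rceil$, and suppose*
$$n\ge12q|Y|(d+2\lambda)^{r+1}/(\beta\epsilon).$$
*Then there is a mechanism $San\in LE(q')$, with $q'=O(q(d+\lambda))$, that is $\epsilon$-zero-knowledge private with respect to $LE(q')$ on all graphs. If $G$ has maximum degree at most $d$, then $San(G)$ is within statistical distance $\beta$ of the output of $T$ on $G$ with sorted adjacency lists.*

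The construction combines degree truncation [KNRS13] with a test in the spirit of propose-test-release [DL09, JSW24]. Its test is local: it checks only that the degrees met in this particular run are far from the threshold, on either side.

*Proof.* Let $\theta=d+\lambda$, and call a vertex *low* if its degree is at most $\theta$. The mechanism runs $T$ on the graph formed by the edges between low vertices, with sorted lists. To answer a query about $v$, it reads the degree of $v$. If $v$ is low, it also reads the neighbors of $v$ and their degrees. This takes $O(\theta)$ queries. Call a vertex *inspected* if its degree is read.

The *margin* of $x$ is $\theta-\deg x$ if $x$ is low, and $\deg x-\theta-1$ otherwise. Let $t$ be the minimum of $\lambda$ and the margins of all inspected vertices. The mechanism gives weight $e^{\epsilon t/4}$ to the output of $T$ and weight 1 to every other element of $Y$, and samples accordingly.

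If the maximum degree is at most $d$, then no edge is removed and $t=\lambda$. The output of $T$ is then replaced with probability at most $|Y|e^{-\epsilon\lambda/4}\le\beta$.

For privacy, run the mechanism on $G$ and $G'=G_{-u}$ with the same coins for $T$ and the same random vertices. Call this randomness *bad* if $\deg_Gu\le\theta+\lambda$ and the run on $G$ inspects $u$. In that case some random vertex is joined to $u$ by a path of length at most $r+1$ whose vertices other than $u$ are low. So the randomness is bad with probability at most
$$p=2q(d+2\lambda)^{r+1}/n\le\beta\epsilon/(6|Y|).$$

Fix randomness that is not bad, and let $t,t'$ be the values in the two runs. If $t=t'=0$, both outputs are uniform. Suppose instead that one of them is positive. A vertex $x\ne u$ with positive margin in either graph is low in both graphs or in neither. As for $u$, there are two cases:

- It is not inspected in the run on $G$. Then it appears in no list that this run reads.
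- Its degree in $G$ exceeds $\theta+\lambda$. Then it is isolated in both truncated graphs, and its margin is at least $\lambda$ in both $G$ and $G'$.

By induction on the queries, $T$ receives the same answers in both runs, and the same vertices other than $u$ are inspected. So $T$ gives the same output, and $|t-t'|\le1$. The output probabilities are then within a factor $e^{\epsilon/2}$.

Finally, every output always has probability at least $1/(|Y|+e^{\epsilon\lambda/4})\ge\beta/(3|Y|)\ge2p/\epsilon$. The overall ratio is at most $e^{\epsilon/2}+\epsilon/2\le e^\epsilon$ in either direction, and Proposition 3 applies. □

## 7 Lower Bounds on Aggregate Information

The bounds in this section allow the mechanism to read the whole graph. They constrain only the algorithm that supplies the simulator. For a mechanism $San$, the *simulated output* is the simulator's output for the adversary that repeats what it receives. In all our constructions vertex $n$ is isolated, and we take it to be the concealed vertex.

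**Theorem 14.** *Let $g\in\{conn,eul,cyc\}$, $\epsilon\in(0,1]$, $\alpha\le1/100$ and $n\ge100(1/\alpha^2+1/\epsilon)$. Suppose that on every graph of maximum degree at most 2, $San$ is within $\alpha n$ of $g$ with probability at least $29/30$.*

1. *If $San$ is $\epsilon$-zero-knowledge private with respect to $LE(q)$, then $q=\Omega(1/(\epsilon\alpha^2))$.*
2. *If $San$ is $\epsilon$-zero-knowledge private with respect to $RSE(k,s)$, for any $s$, then $k=\Omega(1/\alpha^2)$.*

Privacy forces the mechanism to stay accurate after about $1/\epsilon$ celebrities join the network. Their links then fill almost all of every adjacency list.

*Proof.* Set aside $j=\lfloor1/(2\epsilon)\rfloor$ celebrities and $B=\lfloor(n-j-1)/6\rfloor\ge n/7$ blocks of six vertices. Form $G_0$ by making each block, independently, two triangles with probability $p$ and a hexagon otherwise. All other vertices are isolated. Here $p$ is one of $p_\pm=1/2\pm21\alpha$. Form $G$ from $G_0$ by joining every celebrity to every block vertex.

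Let $X$ count the blocks that consist of triangles. Then $g(G_0)$ is within 1 of $X$ plus a known constant, where for $eul$ we use Lemma 10. By Chebyshev's inequality, $|X-Bp|<\alpha n$ with probability at least $23/24$. Also, $|Bp-B/2|\ge3\alpha n$.

By Proposition 3, the simulated output on $G$ is farther than $\alpha n$ from $g(G_0)$ with probability at most $e^{\epsilon}e^{2\epsilon j}/30<1/4$. Hence some algorithm making $q$ queries to $G$ determines $p$ with probability at least $2/3$.

Order each adjacency list uniformly at random. The list of a block vertex has $j+2$ positions, two of which hold its neighbors in the block. Say that a block is *opened* when such a position is first read, and reveal its type at that moment. No answer depends on the types of unopened blocks.

If at least half of a list is unread, a query to a new position hits one of the two special positions with probability at most $4/(j+2)$. At most $2q/(j+2)$ lists ever have more than half of their positions read. The expected number of opened blocks is thus at most $6q/(j+2)\le12\epsilon q$.

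Each opened block reveals one fresh coin of bias $p$. By the chain rule, the relative entropy between the transcripts under $p_+$ and $p_-$ is $O(\epsilon q\alpha^2)$. Their statistical distance is at least $1/3$, so Pinsker's inequality gives item 1.

For item 2, use the simulated output on $G_0$ itself. Each exploration stays within one block, so at most $k$ coins are revealed, and the same argument applies. □

For $\epsilon\ge\alpha$, both $q$ and $k$ in row 1 of Theorem 12 are therefore optimal up to logarithmic factors. Without privacy, $O(\alpha^{-2}\log(1/\alpha))$ queries suffice for $conn$ [BKM14], and the answer can be rounded to one of $O(1/\alpha)$ values. So the factor $1/\epsilon$ in Theorem 13 is necessary as well.

Finally, the dependence on $L$ and $d$ in the other rows cannot be avoided.

**Proposition 15.** *Fix $\epsilon\le1$, $\lambda$ and $\alpha=\beta=1/100$, and let $n$ be large. The privacy and utility guarantees of row 2 of Theorem 12 require $q=\Omega(L)$ when $L=o(n)$. Those of row 3 require $q=\Omega(d/L)$ when $d\le\sqrt{Ln}$.*

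*Proof.* We may assume that $L$, respectively $d/L$, exceeds a large constant.

For row 2, let $r=\lfloor(L-1)/2\rfloor$, and let $n'\in\{n-3,n-2\}$ be even. Let $G$ be the circulant graph on $n'$ vertices with steps $1,\dots,r$, with the other vertices isolated. Form $G_1$ by adding the antipodal perfect matching. Form $G_2$ by instead joining one spare vertex to all $n'$ vertices.

Lemma 10 gives $eul(G)\le4$ and $eul(G_1)\ge n'/2-1$. Both graphs have down sensitivity at most $\lambda L=o(n)$. So the simulated output exceeds $n/4$ with probability at least $1-e/100$ on $G_1$. By Proposition 3, it does so with probability at most $e^3/100$ on $G_2$. With randomly ordered lists, $G_1$ and $G_2$ look the same until the spare vertex is sampled or an added edge is read. For $q\le r$ this has probability at most $q/n+q/(r+1)$. Hence $q=\Omega(L)$.

For row 3 we hide cliques, as in [GR08]. Let $r=\lfloor d\rfloor$. Compare the empty graph with a graph consisting of $\lfloor Ln/r^2\rfloor$ disjoint $r$-cliques and isolated vertices. The latter lies in $\mathcal H$, has $m\ge cyc\ge Ln/5$, and has down sensitivity at most $\lambda r=o(Ln)$. The simulated output must distinguish the two graphs. A clique vertex is sampled with probability at most $qL/r$, so $q=\Omega(d/L)$. □
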